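# Model Transferability without a Model of the Response

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a decision maker keep a model accurate when the people it judges react in an unknown way, changing both their features and their labels? Existing transfer bounds contain a divergence between the source and the induced distribution, and treat it as given. We show that the decision maker can control it. For any class of finite VC or fat-shattering dimension and any response, unlabeled data suffice to find small extra rejection regions outside which the induced distribution, as measured by the class, has bounded importance weights.

If subjects do not move in order to be rejected, two results follow. First, a source-trained model transfers with no divergence term and no labels from the induced domain. Second, with such labels, every class of VC dimension $d$ can be learned agnostically, in the sense of performative stability, from $\tilde O(d/\varepsilon^2)$ labels. This is the rate of ordinary supervised learning. Finally, if a fraction $\tau$ of subjects may move into rejection, we determine the best achievable excess risk exactly for every binary class. It is $0$, $\min\{\tau,1/2\}$ or $1/2$.

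## 1 Introduction

A lender who publishes a rule changes the pool of applicants. Some improve their finances, some only change how their finances look, and many may crowd into one loophole that the training data never covered. The error that matters is the *induced risk* $\mathrm{Err}_{\mathcal D(h)}(h)$ of a model $h$ on the distribution $\mathcal D(h)$ that it brings about.

Chen, Tang, Zhang and Liu (2023) asked when accuracy on a source distribution $\mathcal D_S$ carries over to $\mathcal D(h)$. Following Ben-David et al. (2010), they bounded the induced risk by the source risk, a joint error $\lambda$, and a divergence between $\mathcal D_S$ and $\mathcal D(h)$. They left the design of learning algorithms to future work. Three obstacles stand in the way.

- **The divergence can be large.** Subjects may concentrate on points of source probability zero.
- **The target moves.** Repairing a model for the observed response produces a new response.
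- **Worst-case online learning asks too much.** It requires finite Littlestone dimension, which excludes even thresholds on the line.

We overcome all three with one behavioral premise: subjects do not change their features in order to be rejected. We assume nothing about costs, reachable features, continuity of the response, or its effect on labels.

### 1.1 Our Contributions

- **Any response ⇒ Bounded importance weights.** By rejecting an extra $1/(M+1)$ of the source, the learner can force the remaining responses to have importance weights at most $M$, as measured by a given class (Theorem 3.1). This needs neither labels nor the behavioral premise.
- **Source risk ⇒ Induced risk.** A source-trained model can be made to transfer with no divergence term and no induced labels (Theorem 3.2). Under covariate shift with a constant noise rate, the result has nearly minimum induced risk (Corollary 4.1).
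- **Supervised learnability ⇒ Performative stability.** Every class of finite fat-shattering dimension can be learned agnostically. For classification, $\tilde O(d/\varepsilon^2)$ labeled and $\tilde O(d^2/\varepsilon)$ unlabeled responses suffice (Theorems 3.3 and 3.4).
- **Lower bounds.** We find the exact price of violating the premise (Theorem 3.5). The label count is optimal up to a logarithm, and the error without induced labels is optimal up to a constant for self-interested subjects (Proposition 3.6).

### 1.2 Related Work

**Performative prediction.** Perdomo et al. (2020) introduced performative stability and reached it for weak, Lipschitz responses. Farina and Perdomo (2026) showed that any no-regret algorithm yields a stable mixture under any response. For classification, their reduction applies to classes of finite Littlestone dimension. We use their notion of stability and cover all VC classes.

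**Improving agents.** Attias et al. (2025) and Sharma and Sun (2025) study agents whose labels follow their new features. They show that finite VC dimension does not suffice for learning from a source sample alone. Our learner also observes responses, and labels may change arbitrarily.

**Abstention.** The closest precursor of Theorem 3.2 is due to Goldwasser et al. (2020). They abstain on a small part of the source in order to handle an arbitrary *fixed* test distribution, and they also obtain square-root agnostic bounds. In our setting the test distribution reacts to the abstention region itself.

Goel et al. (2023) handle adversarial injections for VC classes when the source marginal is known. Yu and Blanchard (2026) remove that knowledge for oblivious adversaries, and for adaptive ones under an additional condition on the class. Blanchard et al. (2026) study the optimal tradeoffs. In that model, noise-free labels are revealed to the learner.

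**Smoothed online learning.** These results constrain the density ratio on the whole domain (Haghtalab, Roughgarden and Shetty, 2024; Block et al., 2022). We constrain it only where the model rejects.

**Borrowed techniques.** From the smoothed literature we take exponential weights over a source cover, and perturbation by randomly signed source points (Block et al., 2022; Haghtalab et al., 2022). We also use the be-the-leader argument of Kalai and Vempala (2005), uniform convergence over the dual class as in Moran and Yehudayoff (2016), the rank threshold of conformal prediction, and the classical weight-doubling method. The potential in Appendix A.5 is related to the shattering potential of Goel et al.

## 2 Notation and Formulation

*Proofs are given in the Appendix.*

A model is a function $h:\mathcal X\to[-1,1]$, and the score $-1$ means rejection. The loss $\ell(a,y)\in[0,1]$ is convex in $a$ and satisfies $|\ell(a,y)-\ell(a',y)|\le|a-a'|/2$. We write $\mathrm{Err}_{\mathcal D}(h)=\mathbb E_{\mathcal D}\,\ell(h(X),Y)$.

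In *classification*, the members of the class $\mathcal H$ are $\pm1$-valued and $\ell(a,y)=(1-ay)/2$. An intermediate score $a$ then means acceptance with probability $(1+a)/2$. We write $d$ and $d^*$ for the VC and dual VC dimensions of $\mathcal H$, both taken to be at least 1.

Classes are countable and all maps are measurable. For classes such as halfspaces, substitute a countable pointwise dense subclass. Throughout, $0<\varepsilon\le1/2$.

Let $\mu$ be the marginal of $X$ under $\mathcal D_S$. Write $\mu(f)=\int f\,d\mu$ and $\mathrm{dist}(g,g')=\mu(|g-g'|/2)$.

The map $h\mapsto\mathcal D(h)$ is fixed and unknown. The learner may draw unlabeled points from $\mu$. It may also deploy any model $h$, inside or outside $\mathcal H$, and obtain a *response*: an independent draw from $\mathcal D(h)$, with or without its label.

**Definition 2.1.** Let $\beta\ge1$ and $\tau\in[0,1]$. The response map is *$(\beta,\tau)$-bounded* if
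$$\mathbb P_{\mathcal D(h)}(X\in A)\le\beta\mu(A)+\tau\qquad\text{for every }h\text{ and every }A\subseteq\{x:h(x)=-1\}.$$

Every map is $(1,1)$-bounded. Our algorithms do not need to know $\tau$.

For a distribution $P$ over models, define
$$\mathrm{gap}(P)=\sup_{g\in\mathcal H}\ \mathbb E_{h\sim P}\big[\mathrm{Err}_{\mathcal D(h)}(h)-\mathrm{Err}_{\mathcal D(h)}(g)\big].$$
A mixture with gap at most $\varepsilon$ is *$\varepsilon$-performatively stable*. If nobody responds, the gap is the usual excess risk. We also set
$$\lambda=\inf_{g\in\mathcal H}\max\Big\{\mathrm{Err}_{\mathcal D_S}(g),\ \sup_h\mathrm{Err}_{\mathcal D(h)}(g)\Big\}.$$
This uses one hypothesis for all induced distributions, so it can be larger than the per-model joint error of Chen et al.

**Vetoes.** For $V\subseteq\mathcal X$, let $h^V$ equal $-1$ on $V$ and $h$ elsewhere. Subjects see all of $h^V$, including the veto. In each round $t=1,\dots,K$, the learner holds a model $h_t$ and a rule for drawing a random veto $V$. The *unvetoed response* is the sub-probability measure
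$$\nu_t(A)=\mathbb E_V\,\mathbb P_{\mathcal D(h_t^V)}\big((X,Y)\in A,\ X\notin V\big).$$
Let $\widehat P$ be the mixture that picks $t$ uniformly, draws $V$ by the rule of round $t$, and deploys $h_t^V$.

### 2.1 Example Settings

**Self-interested response.** Suppose each subject either stays put or moves to features with a strictly higher score. Anyone found at score $-1$ has not moved, so the map is $(1,0)$-bounded. This covers gaming, real improvement, heterogeneous costs and imperfect optimization. It includes the strategic response example of Chen et al.

**Outcome performativity.** If the model changes labels but not features, the map is $(1,0)$-bounded.

**Target shift.** If only class proportions change, as under replicator dynamics, the map is $(\beta,0)$-bounded with $\beta=1/\min_y\mathbb P_{\mathcal D_S}(Y=y)$.

## 3 General Bounds

Call a class *regular* if its fat-shattering dimension is finite at every scale. A binary class is regular exactly when its VC dimension is finite.

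### 3.1 Upper Bound

Suppose the target were fixed and its density ratio known. We could then cap the ratio at $M$ by vetoing the points where it is larger, and these have source mass at most $1/M$. Our first theorem achieves the same tradeoff from samples, against a target that reacts to the veto.

**Theorem 3.1 (Any response ⇒ Bounded importance weights).** *Let $\mathcal F$ be a regular class of functions $\mathcal X\to[0,1]$, and let $M\ge1$ be an integer. There are a number $K_0$ and a procedure for choosing veto rules, using boundedly many unlabeled samples per round, with the following property. For every source, every response map, every $K\ge K_0$ and all adaptively chosen models $h_1,\dots,h_K$, each rule satisfies $\mathbb E_V\,\mu(V)\le1/(M+1)$, and*
$$\mathbb E\sup_{f\in\mathcal F}\Big[\frac1K\sum_{t=1}^K\nu_t(f)-M\mu(f)\Big]\le\varepsilon .$$

In the rest of this subsection the response map is $(\beta,\tau)$-bounded. Holding the model fixed gives a transfer bound with no divergence term.

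**Theorem 3.2 (Source risk ⇒ Induced risk).** *Let $\mathcal H$ be regular, let $h_0\in\mathcal H$, and let $M\ge1$ be an integer. Using only unlabeled samples, a learner can output a random model $h=h_0^V$ such that, for every $g\in\mathcal H$,*
$$\mathbb E\big[\mathrm{Err}_{\mathcal D(h)}(h)-\mathrm{Err}_{\mathcal D(h)}(g)\big]\le M\,\mathrm{dist}(g,h_0)+\frac{\beta}{M+1}+\tau+\varepsilon .$$
*In classification, if $\mathrm{Err}_{\mathcal D_S}(h_0)+\lambda\le\eta$ for some $\eta\in(0,1]$, then $M=\lceil\sqrt{\beta/\eta}\rceil$ gives*
$$\mathbb E\,\mathrm{Err}_{\mathcal D(h)}(h)\le4\sqrt{\beta\eta}+\tau+\varepsilon .$$

With labeled responses the square root disappears, and no relation between source labels and induced labels is needed.

**Theorem 3.3 (Supervised learnability ⇒ Performative stability).** *Let $\mathcal H$ be regular. A learner using boundedly many samples can return a mixture $\widehat P$ with*
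$$\mathbb E\,\mathrm{gap}(\widehat P)\le\tau+\varepsilon .$$
*In particular, a single model drawn from $\widehat P$ has expected induced risk at most $\lambda+\tau+\varepsilon$. In classification, the learner uses*
$$O\big(d\log(\beta/\varepsilon)/\varepsilon^2\big)$$
*labeled responses, $\mathrm{poly}(d,\beta,1/\varepsilon)$ unlabeled responses, and $\mathrm{poly}(d,d^*,\beta,1/\varepsilon)$ unlabeled source points.*

For the 0-1 loss, and for the absolute loss (Bartlett, Long and Williamson, 1996), regularity is necessary even when nobody responds. For these losses, self-interested subjects therefore leave the family of agnostically learnable classes unchanged.

Unlabeled responses also require deployments, so we would like few of them. The next result makes their number a lower-order term as $\varepsilon\to0$. Its guarantee averages over the learner's run before taking the supremum over $g$.

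**Theorem 3.4 (Total number of responses).** *In classification, a learner can output a random model whose law has gap at most $\tau+\varepsilon$. It uses $O(d\log(\beta/\varepsilon)/\varepsilon^2)$ labeled responses, an expected $O(d^2\log^3(\beta/\varepsilon)/\varepsilon)$ unlabeled responses, and $\mathrm{poly}(d,d^*,\beta,1/\varepsilon)$ unlabeled source points.*

### 3.2 Lower Bound

The term $\tau$ is exact. Let $G(\mathcal H,\beta,\tau)$ be the infimum, over learners using boundedly many samples, of the worst-case gap of the law of the output. The worst case is over all sources and all $(\beta,\tau)$-bounded response maps.

**Theorem 3.5 (The exact price of responsiveness).** *For every nonempty binary class $\mathcal H$, every $\beta\ge1$ and every $\tau\in[0,1]$,*
$$G(\mathcal H,\beta,\tau)=\begin{cases}0&\text{if the Littlestone dimension is finite,}\\ \min\{\tau,1/2\}&\text{if it is infinite and the VC dimension is finite,}\\ 1/2&\text{if the VC dimension is infinite.}\end{cases}$$

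The label count and the square root are also necessary.

**Proposition 3.6.** *The following hold already for $(1,0)$-bounded maps.*

1. *For small $\varepsilon$, reaching gap $\varepsilon$ requires $\Omega(d/\varepsilon^2)$ labels.*
2. *For every integer $k\ge2$ there is a class of VC dimension one on which every learner without induced labels has expected induced risk at least $1/(2k)$, on some instance with $\lambda\le1/k^2$.*

### 3.3 How to Use Our Bounds

The procedure of Theorem 3.1 can be wrapped around any training method. It scores each $f\in\mathcal F$ by how overrepresented $f$ has been among unvetoed responses. It then perturbs the scores several times, and vetoes the points covered unusually often by functions of nearly maximal score.

For classification in Theorem 3.2, only the functions $\mathbf 1\{g\ne h_0\}$ are needed. Evaluating a veto at a point then takes two weighted empirical risk minimizations over $\mathcal H$ per perturbation.

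The dual dimension $d^*$ affects only the computation and the number of unlabeled *source* points. It is $O(d)$ for halfspaces, but can be exponential in $d$ in general.

## 4 Covariate Shift

Suppose now that the source and all induced distributions share the conditional law of $Y\in\{\pm1\}$ given $X$. Suppose also that $\mathcal H$ has finite VC dimension and contains a Bayes classifier $g^*$.

### 4.1 Upper Bound

The covariate shift bound of Chen et al. grows with the variance of the importance weights. In the next result, those weights need not even exist.

**Corollary 4.1.** *Suppose the response map is $(\beta,0)$-bounded and $|\mathbb E[Y\mid X]|\ge\gamma>0$ holds $\mu$-almost surely. From $\mathrm{poly}(d,\beta,1/\gamma,1/\varepsilon)$ source labels and otherwise unlabeled data, a learner can output a $\pm1$-valued classifier $h$ with*
$$\mathbb E\big[\mathrm{Err}_{\mathcal D(h)}(h)-\mathrm{Err}_{\mathcal D(h)}(g^*)\big]\le\varepsilon .$$
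*If the noise rate is the same at every point, the expected induced risk of $h$ is within $\varepsilon$ of the minimum induced risk over all models.*

### 4.2 Lower Bound

Without a condition on the noise, the minimum induced risk is out of reach. This is why Section 3 measures performance by the gap.

**Proposition 4.2.** *There is a class of VC dimension one such that every learner using boundedly many samples has expected induced risk at least $0.49$ on some $(1,0)$-bounded covariate shift instance whose minimum induced risk is $0$.*

## 5 Conclusions and Future Directions

A decision maker who can reject a few more subjects need not take the induced shift as given. When nobody seeks rejection, every VC class can be learned at nearly the supervised label rate, with no model of the response.

Our proofs use independent responses within a round, so they do not cover populations that remember each deployment. We have also not addressed whether the dependence on $d^*$ or the $d^2/\varepsilon$ term can be reduced.

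## Appendix A: Proof of Results

### A.1 Standard Facts

For independent uniform signs $\sigma_i$, define the primal and dual Rademacher complexities
$$\mathfrak R_n(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_i\sigma_if(x_i)\Big|,\qquad \mathfrak R^*_n(\mathcal F)=\sup_{f_1,\dots,f_n\in\mathcal F}\mathbb E\sup_{x}\Big|\frac1n\sum_i\sigma_if_i(x)\Big|.$$

**(F1)** By symmetrization, the expected uniform deviation of an average of $n$ i.i.d. draws from its mean is at most $2\mathfrak R_n$. With the roles of points and functions exchanged, it is at most $2\mathfrak R_n^*$. By Jensen's inequality, deleting terms from a Rademacher sum does not increase its expected supremum.

**(F2)** By contraction, both complexities of $\mathcal F_{\mathcal H}=\{|g-g'|/2:g,g'\in\mathcal H\}$ are at most twice those of $\mathcal H$.

**(F3)** For a binary class, $\mathfrak R_n=O(\sqrt{d/n})$ and $\mathfrak R^*_n=O(\sqrt{d^*/n})$. The class has at most $(eN/d)^d$ patterns on $N\ge d$ points, and $\mathcal F_{\mathcal H}$ has VC dimension $O(d)$.

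**(F4)** A bounded class is regular if and only if $\mathfrak R_n\to0$ (Alon et al., 1997).

In that case $\mathfrak R_n^*\to0$ as well, by the argument of Assouad (1983). Suppose points $\gamma$-shatter $2^j\lceil2/\gamma\rceil$ functions. Then $2^j$ of these functions have their witness levels in one interval of length $\gamma$. Index them by the subsets of $[j]$. For each $i\in[j]$, choose a point at which exactly the functions whose index contains $i$ are high. These $j$ points are $\gamma/2$-shattered by the class. Hence the dual of a regular class is regular.

**(F5)** Exponential weights over a finite set $\mathcal C$, with losses in $[0,1]$, has regret at most $\sqrt{T\ln|\mathcal C|/2}$ over $T$ steps (Cesa-Bianchi and Lugosi, 2006).

**(F6)** Consider a family of sets of VC dimension $O(d)$, a distribution $\nu$, and $a\in[\varepsilon,2]$. With probability at least $1-\varepsilon$, the empirical measure $\hat\nu$ of $O(d\log(1/\varepsilon)/a)$ draws satisfies $|\hat\nu(F)-\nu(F)|\le\frac13\max\{\nu(F),a\}$ for every $F$ in the family (Li, Long and Srinivasan, 2001).

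### A.2 The Veto Rule

Both of our procedures specify, in each round, a random *seed* $\xi$ and an *envelope* $u_\xi:\mathcal X\to[0,1]$. To draw a veto, take independent seeds $\xi_1,\dots,\xi_n$ and independent points $X'_1,\dots,X'_M\sim\mu$, and set
$$\hat u=\frac1n\sum_{i=1}^nu_{\xi_i},\qquad\theta=\max_{j\le M}\hat u(X'_j),\qquad V=\{x:\hat u(x)>\theta\}.$$

**Lemma A.1.** *Fix a model, and let $\nu$ be its unvetoed response under this rule. Then $\mathbb E\,\mu(V)\le1/(M+1)$. Moreover, let $\phi$ be any random element of $\mathcal F$, jointly distributed with $\xi$, such that $\mathbb E[\phi(x)\mid\xi]\le u_\xi(x)$ for all $x$. Then*
$$\mathbb E\,\nu(\phi)\le M\,\mathbb E\,\mu(u_\xi)+2\mathfrak R_n^*(\mathcal F).$$

*Proof.* A fresh source point lies in $V$ only if its value of $\hat u$ is the strict maximum of $M+1$ exchangeable values. This gives the first claim.

Let $q_\xi(x)=\mathbb E[\phi(x)\mid\xi]$ and $q=\mathbb E\,q_\xi$, and put
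$$\Delta=\sup_x\Big|q(x)-\frac1n\sum_iq_{\xi_i}(x)\Big|.$$
Draw $\phi_i$ given $\xi_i$, independently for each $i$. The $\phi_i$ are i.i.d. with mean $q$, so Jensen's inequality and (F1) give $\mathbb E\Delta\le2\mathfrak R_n^*$.

Every $x\notin V$ satisfies $q(x)\le\hat u(x)+\Delta\le\theta+\Delta$. Whatever the response to $V$, it follows that
$$\mathbb E\,\nu(\phi)=\nu(q)\le\mathbb E\theta+\mathbb E\Delta.$$
Finally, $\theta\le\sum_j\hat u(X_j')$, so $\mathbb E\theta\le M\,\mathbb E\mu(u_\xi)$. ∎

The lemma is a statement about the fixed measure $\nu$, and it holds for all admissible $\phi$ at once. We may therefore choose $\phi$ after seeing samples from $\nu$.

### A.3 Proof of Theorem 3.1

**Parameters.** Let $B=24M/\varepsilon$. By (F4), choose $m$ and $n$ with $\mathfrak R_m(\mathcal F)\le\varepsilon/(40M)$ and $\mathfrak R^*_n(\mathcal F)\le\varepsilon/8$. Let $K_0=4M(2Bm+1)/\varepsilon$.

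**Procedure.** A seed is the random function
$$\xi(f)=B\sum_{j=1}^J\sigma_jf(Z_j),$$
where $J$ is uniform on $\{0,\dots,m-1\}$, the $Z_j$ are drawn from $\mu$, and the $\sigma_j$ are uniform signs, all independently.

Maintain scores $S_t:\mathcal F\to\mathbb R$, starting from $S_1=0$. In round $t$, define
$$\Psi_t(\xi)=\sup_f\,(S_t+\xi)(f),\qquad\mathcal N_t(\xi)=\{f:(S_t+\xi)(f)\ge\Psi_t(\xi)-3\},$$
and use the envelope $u_\xi(x)=\sup_{f\in\mathcal N_t(\xi)}f(x)$.

Draw $m$ independent vetoes $V_j$, and obtain one unlabeled response $X_j$ to each $h_t^{V_j}$. Draw $m$ fresh source points $\tilde X_j$. Set $S_{t+1}=S_t+r_t$, where
$$r_t(f)=\frac1m\sum_{j=1}^m\Big[\frac{\mathbf 1\{X_j\notin V_j\}f(X_j)}{M}-f(\tilde X_j)\Big]\in[-1,1].$$
Given the past, the summands are i.i.d. with mean $\bar r_t(f)=\nu_t(f)/M-\mu(f)$. By (F1), the deviation $\Gamma_t=\sup_f|r_t(f)-\bar r_t(f)|$ satisfies $\mathbb E\Gamma_t\le4\mathfrak R_m$.

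In the analysis, $\xi$ denotes a seed independent of the run.

**Step 1: near-maximizers nearly agree on the source.** Fix $S_t$, and let
$$w_\xi(x)=\sup_{f,f'\in\mathcal N_t(\xi)}\big(f(x)-f'(x)\big).$$
Write $\Psi^{(j)}$ and $w^{(j)}$ for the values of $\Psi_t$ and $w$ when the seed consists of its first $j$ terms.

Condition on these terms and on $Z_{j+1}=x$, and take two near-maximizers $f,f'$. Bound $\Psi^{(j+1)}$ from below using $f$ when $\sigma_{j+1}=1$, and using $f'$ otherwise. Taking the supremum over $f,f'$ gives
$$\mathbb E_{\sigma_{j+1}}\Psi^{(j+1)}\ge\Psi^{(j)}-3+\frac B2\,w^{(j)}(x).$$
Sum over $j=0,\dots,m-1$ and use $\mathbb E[\Psi^{(m)}-\Psi^{(0)}]\le Bm\mathfrak R_m$. We obtain
$$\mathbb E_\xi\,\mu(w_\xi)\le6/B+2\mathfrak R_m.\tag{1}$$

**Step 2: the next maximizer gains little.** Fix the whole run. Let $\phi_t(\xi)$ be the first $f$, in an enumeration of $\mathcal F$, with $(S_{t+1}+\xi)(f)\ge\Psi_{t+1}(\xi)-1/K$.

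Since $|r_t|\le1$, we have $\phi_t(\xi)\in\mathcal N_t(\xi)$. Hence $\phi_t(\xi)\le u_\xi\le\phi_t(\xi)+w_\xi$ pointwise. Lemma A.1 and (1) give
$$\mathbb E_\xi\,\bar r_t(\phi_t(\xi))\le6/B+2\mathfrak R_m+2\mathfrak R_n^*/M.\tag{2}$$

**Step 3: telescoping.** By the choice of $\phi_t$,
$$\Psi_{t+1}(\xi)\le\Psi_t(\xi)+r_t(\phi_t(\xi))+1/K.$$
Summing over $t$ and using $|\xi|\le Bm$ yields
$$\sup_f\sum_tr_t(f)\le2Bm+1+\sum_t\mathbb E_\xi\,r_t(\phi_t(\xi)).$$
Replace $r_t$ by $\bar r_t$ on both sides, at a cost of $2\sum_t\Gamma_t$. Apply (2), multiply by $M/K$, and take expectations:
$$\mathbb E\sup_f\Big[\frac1K\sum_t\nu_t(f)-M\mu(f)\Big]\le M\Big(\frac{2Bm+1}K+\frac6B+10\mathfrak R_m\Big)+2\mathfrak R_n^*\le\varepsilon .$$
The bound on $\mathbb E_V\mu(V)$ is part of Lemma A.1. ∎

For $\mathcal F=\mathcal F_{\mathcal H}$ in classification, (F2) and (F3) allow $m=O(dM^2/\varepsilon^2)$, $n=O(d^*/\varepsilon^2)$ and $K_0=O(dM^4/\varepsilon^4)$. Each veto uses at most $nm+M$ source points.

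### A.4 Proofs of Theorems 3.2 and 3.3

Write $\ell_g(x,y)=\ell(g(x),y)$. The set $V$ lies in the rejection region of $h_t^V$. By Definition 2.1 and Lemma A.1, a response is therefore vetoed with probability at most $\beta/(M+1)+\tau$. Since losses lie in $[0,1]$, every $g$ satisfies
$$\mathbb E_{h\sim\widehat P}\big[\mathrm{Err}_{\mathcal D(h)}(h)-\mathrm{Err}_{\mathcal D(h)}(g)\big]\le\frac1K\sum_t\nu_t(\ell_{h_t}-\ell_g)+\frac\beta{M+1}+\tau.\tag{3}$$
Both proofs apply Theorem 3.1 to $\mathcal F_{\mathcal H}$, which is regular by (F2) and (F4).

**Proof of Theorem 3.2.** Take $h_t=h_0$ in every round and output $h\sim\widehat P$. Since $\ell_{h_0}-\ell_g\le|h_0-g|/2$, the first claim follows from (3) and Theorem 3.1.

In classification, $\mathrm{dist}(g,h_0)\le\mathrm{Err}_{\mathcal D_S}(g)+\mathrm{Err}_{\mathcal D_S}(h_0)$. Let $g$ approach the infimum that defines $\lambda$. The expected induced risk is then at most
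$$\lambda+M\eta+\frac\beta{M+1}+\tau+\varepsilon\le2\eta+2\sqrt{\beta\eta}+\tau+\varepsilon\le4\sqrt{\beta\eta}+\tau+\varepsilon.\qquad∎$$

**Proof of Theorem 3.3.** Let $M=\lceil\beta/\varepsilon\rceil$.

*A source cover.* Draw $N'$ source points, where $2\mathfrak R_{N'}(\mathcal F_{\mathcal H})\le\varepsilon/(2M)$. Round the values of each hypothesis on these points to a grid of width $\varepsilon/M$, and keep one hypothesis per rounded pattern. Call the resulting finite set $\mathcal C$, and let $c_g$ be the representative of $g$. By (F1),
$$\mathbb E\sup_g\mathrm{dist}(g,c_g)\le\varepsilon/M.\tag{4}$$
Let $L\ge1$ be a deterministic upper bound on $\ln|\mathcal C|$. In classification, (F3) allows $N'=O(dM^2/\varepsilon^2)$ and $L=O(d\log(\beta/\varepsilon))$.

*The learner.* Let $T=\lceil L/\varepsilon^2\rceil$, and let $K$ be the least multiple of $T$ that is at least $K_0$. Split the rounds into $T$ equal blocks. Throughout block $b$, use the model $\sum_c\pi_b(c)\,c$, where $\pi_b$ is the exponential weights distribution on $\mathcal C$.

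At the end of the block, pick one of its rounds uniformly. Draw a fresh veto $V$ by that round's rule, and obtain one labeled response $(X,Y)$. Update the weights with the losses $l_b(c)=\mathbf 1\{X\notin V\}\,\ell_c(X,Y)$.

*Analysis.* The conditional mean of $l_b(c)$ is the average of $\nu_t(\ell_c)$ over the block. The variables $\langle\pi_b,l_b\rangle-l_b(c)$ lie in $[-1,1]$. By Hoeffding's lemma, the expected maximum over $c$ of their summed deviations from their conditional means is at most $\sqrt{2TL}$. Together with (F5) and convexity of the loss, this gives
$$\mathbb E\max_{c\in\mathcal C}\frac1K\sum_t\nu_t(\ell_{h_t}-\ell_c)\le3\sqrt{L/T}\le3\varepsilon .$$
Since $\ell_{c_g}-\ell_g\le|c_g-g|/2$, Theorem 3.1 and (4) give
$$\mathbb E\sup_g\frac1K\sum_t\nu_t(\ell_{c_g}-\ell_g)\le2\varepsilon .$$
Inserting both bounds in (3) yields $\mathbb E\,\mathrm{gap}(\widehat P)\le\tau+6\varepsilon$. Rescale $\varepsilon$. Exactly $T$ labels are used, and the other counts follow from Appendix A.3. ∎

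### A.5 Proof of Theorem 3.4

We replace the batch taken in every round by occasional audits of random precision.

**Parameters.** Keep $M$, $\mathcal C$ and $L$ from the last proof. Let $\mathcal F$ consist of the sets $F_g=\{x:g(x)\ne c_g(x)\}$, identified with their indicators, and let $\alpha=\sup_{F\in\mathcal F}\mu(F)$. By (4), $M\,\mathbb E\alpha\le\varepsilon$.

Let $d'=O(d)$ bound the VC dimension of $\mathcal F_{\mathcal H}\supseteq\mathcal F$. Set
$$N=d'\lceil(3M/\varepsilon)^2\rceil,\qquad R=d'\log_2(eN/d').$$
Then $R/N\le\varepsilon/M$ and $R=O(d\log(\beta/\varepsilon))$. Choose $n=O(d^*/\varepsilon^2)$ with $2\mathfrak R_n^*(\mathcal F_{\mathcal H})\le\varepsilon$. Run $K=\lceil\max\{L,R\}/\varepsilon^2\rceil$ rounds, and put $\Lambda=K\varepsilon/R\ge1$.

**Envelope.** Every set in $\mathcal F$ has a weight, initially 1, which changes only by doubling. A seed is a list of $J$ independent source points, with $J$ uniform on $\{0,\dots,N-1\}$. It partitions $\mathcal F$ into *cells* according to the traces of the sets on the list.

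The weight of a cell is the largest weight of a set in it, and the sets attaining this weight are its *leaders*. Let $W_t(\xi)$ be the sum of the cell weights in round $t$, and let $p_Q$ be the share of cell $Q$ in this sum. Define
$$u_\xi(x)=\sum_Qp_Q\,\mathbf 1\{x\text{ lies in some leader of }Q\}.$$

**Round $t$.** Use the exponential weights model and one labeled response, as in the last proof with blocks of length one. Independently, draw $U$ uniformly from $(0,\Lambda)$.

If $U<1$, perform an *audit* at level $a=U+\varepsilon$. Collect $O(d\log(1/\varepsilon)/a)$ unlabeled responses to the model of round $t$, each under an independent veto from the rule of round $t$. Double the weight of every set $F$ for which more than a $2a$ fraction of these responses are unvetoed and lie in $F$.

Apply (F6), treating a vetoed response as a dummy point outside all sets. With probability at least $1-\varepsilon$, the audit doubles every set with $\nu_t(F)\ge4a$ and no set with $\nu_t(F)\le a$.

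**Step 1: leaders have small response mass.** Fix the weights, and designate one leader in each cell. Let $\rho(x)$ be the total share of the cells in which $x$ lies in some leader but not in the designated one. Then $\mu(u_\xi)\le\alpha+\mu(\rho)$.

Appending $x$ to the seed splits each such cell into two cells, both with its full weight. Every other cell leaves at least one cell with its full weight. So $\log_2W_t$ increases by at least $\log_2(1+\rho(x))\ge\rho(x)$.

As the list grows from $0$ to $N$ points, $\log_2W_t$ increases by at most $R$ in total, by (F3). Hence $\mathbb E_\xi\,\mu(\rho)\le R/N$.

Let $\gamma_Q$ be the supremum of $\nu_t(F)$ over the leaders of $Q$. Apply Lemma A.1 with $\phi$ obtained by drawing $Q\sim p$ and taking a leader whose mass is arbitrarily close to $\gamma_Q$. This gives
$$\mathbb E_\xi\sum_Qp_Q\gamma_Q\le M(\alpha+R/N)+\varepsilon\le M\alpha+2\varepsilon.\tag{5}$$

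**Step 2: the potential grows slowly.** Let $\Phi_t=\mathbb E_\xi\log_2W_t(\xi)$, so that $\Phi_1\le R$. All weights are powers of two. A cell's weight therefore changes only if one of its leaders is doubled, and it then doubles.

For a given cell, this requires $U<\gamma_Q$ or a failed audit, so it has probability at most $(\gamma_Q+\varepsilon)/\Lambda$. Using $\log_2(1+z)\le2z$ and (5),
$$\mathbb E[\Phi_{t+1}-\Phi_t]\le2(M\,\mathbb E\alpha+3\varepsilon)/\Lambda\le8\varepsilon/\Lambda .$$

**Step 3: every fixed set is rarely visited.** Fix $g$. The set $F_g$ is determined before round 1. In round $t$ it is doubled whenever $U\le\nu_t(F_g)/4-\varepsilon$ and the audit succeeds. This has conditional probability at least $(\nu_t(F_g)/4-2\varepsilon)/\Lambda$.

The total number of doublings of $F_g$ is at most $\Phi_{K+1}$, whose expectation is at most $R+8K\varepsilon/\Lambda$. Therefore
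$$\frac1K\sum_t\mathbb E\,\nu_t(F_g)\le4\big(2\varepsilon+R\Lambda/K+8\varepsilon\big)=44\varepsilon .$$

**Conclusion.** By (F5), $\frac1K\sum_t\mathbb E\,\nu_t(\ell_{h_t}-\ell_{c_g})\le\varepsilon$. Also, $\ell_{c_g}-\ell_g\le\mathbf 1_{F_g}$. Taking expectations in (3), the law of the output $h\sim\widehat P$ has gap at most $\tau+46\varepsilon$.

The expected number of audit responses is
$$\frac K\Lambda\int_0^1O\Big(\frac{d\log(1/\varepsilon)}{U+\varepsilon}\Big)\,dU=O\Big(\frac{Rd\log^2(1/\varepsilon)}\varepsilon\Big).$$
Each veto uses at most $nN+M$ source points. Rescaling $\varepsilon$ completes the proof. ∎

### A.6 Proofs of Theorem 3.5 and Proposition 3.6

**Proof of Theorem 3.5.** The model $h\equiv0$ shows that $G\le1/2$. A noise-free instance in which nobody responds shows that $G\ge0$. If the VC dimension is infinite, the no-free-lunch theorem on such instances gives $G=1/2$.

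If the Littlestone dimension is finite, there is an online learner with randomized predictions and sublinear regret on every sequence (Ben-David, Pál and Shalev-Shwartz, 2009). Deploy its prediction functions, feed it the responses, and output a uniformly chosen iterate. The gap is at most the average regret, as in Farina and Perdomo (2026). Hence $G=0$.

In the remaining case, Theorem 3.3 gives $G\le\tau$, and it remains to prove $G\ge\min\{\tau,1/2\}$. Consider a learner that deploys at most $T$ models, and count its output as model $T+1$. Take a shattered Littlestone tree of depth $1+(T+1)k$ and a uniformly random path $(x_i,y_i)_{i\ge0}$ in it. Let the source be the point mass at $(x_0,y_0)$.

Given $h$, find the first $i\ge1$ with $y_ih(x_i)\le0$, and define $\mathcal D(h)$ as follows.

- If $h(x_i)>-1$, put all the mass on $(x_i,y_i)$. The induced risk is at least $1/2$.
- If $h(x_i)=-1$, put mass $\tau$ on $(x_i,y_i)$ and leave the rest at the source. The induced risk is at least $\tau$.
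- If there is no such $i$, let $\mathcal D(h)=\mathcal D_S$.

This map is $(1,\tau)$-bounded, and a hypothesis realizing the path has zero error on every $\mathcal D(h)$.

Now simulate the run, answering model $j$ using only the indices $i\le jk$. In the simulation, model $j$ is independent of the labels with indices in $((j-1)k,jk]$. The probability that $y_ih(x_i)>0$ at all of these indices is therefore at most $2^{-k}$.

With probability at least $1-(T+1)2^{-k}$, this happens for no model. The simulation then coincides with the real run, and the output has induced risk at least $\min\{\tau,1/2\}$. So some fixed path forces a gap of at least $(1-(T+1)2^{-k})\min\{\tau,1/2\}$. Let $k\to\infty$. ∎

**Proof of Proposition 3.6.** For part 1, let nobody respond. The classical agnostic lower bound (Devroye and Lugosi, 1995) uses a known marginal on a shattered set, so unlabeled samples do not help.

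For part 2, let $\mathcal X=\{0,\star,1,\dots,k\}$, and let $g_i$ reject exactly $0$ and $i$. The class $\{g_1,\dots,g_k\}$ has VC dimension one. The source has mass $1/2$ at $0$, labeled $-1$. It has mass $1/k^2$ at each $i\in[k]$ and the remaining mass at $\star$, all labeled $+1$.

Draw a hidden index $i^*$ uniformly from $[k]$. Under $h$, the subjects at $0$ move uniformly to $\{i\in[k]:h(i)>-1\}$, if this set is nonempty. Those who arrive at $i^*$ have label $-1$, and the other movers have label $+1$. This map is $(1,0)$-bounded, and $g_{i^*}$ has error $1/k^2$ on the source and on every induced distribution.

Without induced labels, the output $h$ is independent of $i^*$. If $h$ rejects all of $[k]$, its induced risk is at least $1/k$. Otherwise, half of the population moves. Averaged over $i^*$, each mover has each label with probability at least $1/k$, so the expected induced risk is at least $1/(2k)$. ∎

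### A.7 Proofs for Section 4

**Proof of Corollary 4.1.** Let $h_0$ minimize the empirical error on $s$ labeled source points. Its excess source risk is at least $\gamma\,\mathrm{dist}(h_0,g^*)$. By (F1) and (F3), the expected excess source risk is $O(\sqrt{d/s})$.

Take $M=\lceil3\beta/\varepsilon\rceil$ and $s=O(dM^2/(\gamma\varepsilon)^2)$, so that $M\,\mathbb E\,\mathrm{dist}(h_0,g^*)\le\varepsilon/3$. Theorem 3.2, with accuracy $\varepsilon/3$ and $g=g^*$, gives the first claim.

If the noise rate is constant, then $g^*$ has exactly that error on every distribution, and no model has less. This gives the second claim. ∎

**Proof of Proposition 4.2.** Let $\mathcal X=\{0,1,2,\dots\}$, and for $i\ge1$ let $g_i$ accept only $i$. All subjects start at $0$. Labels are fair coins, except at a hidden point $i^*\ge1$ where the label is $+1$. Subjects move to $i^*$ if $h=g_{i^*}$, and otherwise stay. This is a $(1,0)$-bounded covariate shift.

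The Bayes classifier $g_{i^*}$ has induced risk $0$, and every other model has induced risk $1/2$. Suppose the learner deploys at most $T$ models, and draw $i^*$ uniformly from $[50(T+1)]$. Until it deploys $g_{i^*}$, its observations do not depend on $i^*$. It therefore deploys or outputs $g_{i^*}$ with probability at most $1/50$, and its expected induced risk is at least $0.49$. ∎
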